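\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ABIP}{\textsf{ABIP}}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\s}{\mathbf s}
\newcommand{\z}{\mathbf z}
\newcommand{\w}{\mathbf w}
\newcommand{\e}{\mathbf e}
\newcommand{\g}{\mathbf g}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\bt}{\mathbf t}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\br}{\mathbf r}

\title{An Exponential Lower Bound for the ADMM-Based\\ Interior-Point Method for Linear Programming}
\author{Claude}
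\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ADMM-based interior-point method (\ABIP) of Lin, Ma, Ye and Zhang reduces its barrier parameter below $\varepsilon$ in $O(\varepsilon^{-1}\log\varepsilon^{-1})$ ADMM steps. We show that this bound cannot be strengthened to a polynomial bound for reaching accuracy $\varepsilon$ in the linear program (LP) itself. Fix the parameters of the method. For every large $n$ and every $\varepsilon\le n^{-C}$, we construct an LP with two constraints and $n$ variables on which \ABIP, run in exact arithmetic without presolving or acceleration heuristics, passes none of its termination tests within $\varepsilon^{-\Omega(n)}$ steps. The constraint matrix has condition number below two, and the LP has a primal-dual solution of norm one. The bound holds for both of the proposed rescaling rules, and it persists on an open set of strictly feasible LPs. The cause is the inner stopping rule. If inner loops end when the squared residual is at most $\mu^\alpha$, where $\mu$ is the barrier parameter, then the lower bound holds for all $0<\alpha\le1$, including the published value $\alpha=1$. For every $\alpha>1$, the number of steps is polynomial in $1/\varepsilon$, the dimension, the conditioning of the data, and the size of a solution or infeasibility certificate.
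\end{abstract}

\section{Introduction}

The method \ABIP\ of Lin, Ma, Ye and Zhang \cite{LMYZ} solves a linear program (LP) through the homogeneous self-dual embedding of Ye, Todd and Mizuno \cite{YTM}. An outer loop lowers a barrier parameter $\mu$ geometrically. An inner loop applies the alternating direction method of multipliers (ADMM) to the barrier problem until the squared residual of the embedding is at most $\mu$. The main complexity result \cite[Theorem 3.7]{LMYZ} says that $\mu<\varepsilon$ is reached after
\begin{equation}\label{eq:known}
O\left(\frac{\kappa_A^2\|Q\|^2}{\varepsilon}\log\frac1\varepsilon\right)
\end{equation}
ADMM steps. Here $Q$ is the matrix of the embedding and $\kappa_A=\lambda_{\max}(AA^\top)/\lambda_{\min}(AA^\top)$. Deng {\it et al.}~\cite{Deng} extended \eqref{eq:known} to conic programs, with the same inner stopping rule. An attractive feature of this bound is that no Hoffman constant appears in it.

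The solver, however, stops on a different event. It divides the iterate by the homogenizing variable $\tau$ and tests the residuals of the original LP. On the central path of an LP with a solution of moderate size, $\tau$ is bounded away from zero, and the two notions of accuracy are comparable. But \ABIP\ solves its barrier problems inexactly. Does \eqref{eq:known}, or any polynomial bound, hold for the accuracy of the answer that it returns?

We show that the answer is no. For every large $n$ and every $\varepsilon\le n^{-C}$, there is an LP with two constraints, $n$ variables, $\kappa_A\le2$, $\|Q\|\le2\sqrt n$ and a solution of norm one, on which \ABIP\ needs $\varepsilon^{-\Omega(n)}$ steps (Theorem~\ref{thm:main}). Taking $\varepsilon=n^{-C}$ gives $n^{\Omega(n)}$ steps on an input of polynomial length, for which \eqref{eq:known} is polynomial in $n$. The result covers both the rescaling rule analyzed in \cite{LMYZ} and the one recommended there for practice.

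The published stopping rule lies exactly on the boundary of this behavior. With inner tolerance $\mu^\alpha$ in place of $\mu$, the lower bound holds for all $0<\alpha\le1$. For every $\alpha>1$ there is a bound polynomial in $1/\varepsilon$, the dimension, the conditioning of the data, and the size of a solution or certificate (Theorem~\ref{thm:upper}). The first arXiv version of \cite{LMYZ} used $\alpha=3$, and so falls on the polynomial side. All our results concern the basic method in exact arithmetic, with fixed parameters and without over-relaxation, presolving or data scaling. The hard LP depends on $\varepsilon$ and on these parameters, and some of its coefficients are exponentially small.

The building block of the construction is known. Boley \cite{Boley} identified a regime in which ADMM on an LP moves by a constant step. Kang and Yang \cite{KY} showed how a small perturbation of a degenerate problem makes the iterates drift for a long time along the former solution set. A single such plateau does not defeat a residual test, because its residual is inversely proportional to its length. We chain $\Omega(n)$ plateaus with geometrically decreasing speeds, and arrange that each drift presses $\tau$ toward zero. After $i$ steps, $\tau$ is at most $1/i$ and the primal residual is at least $1/i$, up to factors that do not depend on $i$. Their ratio therefore stays above $\varepsilon$. Most of the work is to show that neither the barrier nor the rescalings release $\tau$.

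Other lower bounds are of a different nature. Chen {\it et al.}~\cite{CSYZZ} proved that the KKT residual of ADMM can be of order $i^{-1/2}$ after $i$ steps, which is a polynomial obstruction. Allamigeon {\it et al.}~\cite{ABGJ} obtained exponential bounds for path-following methods from the geometry of the central path, using data of exponential bit length. In our example the difficulty is that \ABIP\ leaves the central path. We know of no earlier superpolynomial lower bound for \ABIP.

\subsection{Notation and Organization}

Vectors are set in bold, $\e$ is the all-ones vector, $\e_j$ is a coordinate vector, and $\circ$ is the entrywise product. Unmarked norms are Euclidean or spectral. A superscript $+$ marks the value of a quantity after one ADMM step, and $\partial X=X^+-X$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the parameters $\alpha,\beta,\gamma$ of the method. The letter $K$ stands for a bound that is polynomial in $n$, $\|Q\|$ and $1/\lambda_{\min}(AA^\top)$, with degree and coefficients depending only on $\alpha,\beta,\gamma$. Its value may change between occurrences.

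Section~\ref{sec:background} recalls the embedding and the method, and proves two general estimates. Section~\ref{sec:lower} constructs the hard LP and proves the lower bound. Section~\ref{sec:upper} treats $\alpha>1$, and Section~\ref{sec:conclusion} lists open questions.

\section{The Self-Dual Embedding and ABIP}\label{sec:background}

Let $A\in\mathbb R^{m\times n}$ have full row rank, and consider
\[
(P)\quad \min\{\bc^\top\x: A\x=\bb,\ \x\ge0\},\qquad
(D)\quad \max\{\bb^\top\y: A^\top\y+\s=\bc,\ \s\ge0\}.
\]
Put $N=n+1$, $\z=(\x,\tau)$, $\bt=(\s,\kappa)$, $\bu=(\y,\z,\theta)$, $\bv=(0,\bt,-N)$ and
\[
Q=\begin{bmatrix}
0&A&-\bb&\bb-A\e\\
-A^\top&0&\bc&\e-\bc\\
\bb^\top&-\bc^\top&0&1+\bc^\top\e\\
(A\e-\bb)^\top&(\bc-\e)^\top&-1-\bc^\top\e&0
\end{bmatrix}.
\]
The embedding minimizes $N\theta$ subject to $Q\bu=\bv$ and $\z,\bt\ge0$.

A \emph{state of level} $\nu\ge0$ is a pair $(\bu,\bv)$ with $\z,\bt\ge0$ and $\z\circ\bt=\nu\e$. Its \emph{residual} is $\br=\bv-Q\bu$. Given $\nu$, the state is determined by the unconstrained vector $\w=(\y,\z-\bt,\theta)$, and we identify the two. The initial state $\bu^0=(0,\e,1)$, $\bv^0=(0,\e,-N)$ has level one and zero residual. Since $Q$ is skew-symmetric, every state satisfies
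\begin{equation}\label{eq:theta}
N\theta=N\nu-\bu^\top\br,\qquad \e^\top(\z+\bt)=N(1+\theta)+(\bu^0)^\top\br .
\end{equation}

\begin{theorem}[Ye, Todd and Mizuno \cite{YTM}]\label{thm:ytm}
For each $\nu>0$ there is a state of level $\nu$ with zero residual, called the central point. The optimal solutions of the embedding are the states of level zero with zero residual, and at least one of them has $\tau+\kappa>0$.
\end{theorem}

With penalty parameter $\beta$ and barrier parameter $\mu$, the iterates of \ABIP\ are states of level $\nu=\mu/\beta$ \cite[Theorem 3.1]{LMYZ}. An \emph{ADMM step} keeps the level and sets
\begin{equation}\label{eq:step}
\w^+=\w+\Delta,\qquad \Delta=(I+Q)^{-1}\br .
\end{equation}
This is the inner step of \cite[Algorithm 2]{LMYZ}, whose auxiliary point $(I+Q)^{-1}(\bu+\bv)$ equals $\bu+\Delta$. Note that $\|\Delta\|\le\|\br\|\le(1+\|Q\|)\|\Delta\|$.

Let $\gamma\in(0,1)$, $\sigma=\sqrt\gamma$ and $\delta=1-\sigma$. Two \emph{rescalings} pass from level $\nu$ to level $\gamma\nu$.
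\begin{itemize}
\item[(U)] The uniform rule \cite[Algorithm 2]{LMYZ} multiplies $\y,\z,\bt,\theta$ by $\sigma$.
\item[(O)] The one-sided rule \cite[Section 5]{LMYZ} multiplies the smaller member of each pair $(z_j,t_j)$ by $\gamma$. We choose $t_j$ in a tie, and leave $\y$ and $\theta$ unchanged. This moves both $(\bu,\bv)$ and $\w$ by at most $\sqrt{N\nu}$.
\end{itemize}

The termination tests \cite[Section 4.1]{LMYZ} are adopted from \textsf{SCS} \cite{SCS}. With tolerance $\varepsilon\in(0,1)$ and $(\x',\y',\s')=(\x,\y,\s)/\tau$, they are as follows.
\begin{itemize}
\item[(T1)] Optimality: $\|A\x'-\bb\|\le\varepsilon(1+\|\bb\|)$, $\|A^\top\y'+\s'-\bc\|\le\varepsilon(1+\|\bc\|)$, and\\
$|\bc^\top\x'-\bb^\top\y'|\le\varepsilon(1+|\bc^\top\x'|+|\bb^\top\y'|)$.
\item[(T2)] Primal infeasibility: $\bb^\top\y>0$ and $\|\bb\|\,\|A^\top\y+\s\|\le\varepsilon\,\bb^\top\y$.
\item[(T3)] Dual infeasibility: $\bc^\top\x<0$ and $\|\bc\|\,\|A\x\|\le-\varepsilon\,\bc^\top\x$.
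\end{itemize}
We apply them to every state, including those produced by a rescaling. This can only make termination earlier.

\begin{algorithm}[ht]
\caption{\ABIP\ with inner tolerance exponent $\alpha$ (in \cite{LMYZ}, $\alpha=1$)}\label{alg}
\begin{algorithmic}[1]
\STATE Fix $\alpha,\beta>0$, $\gamma\in(0,1)$ and a rule (U) or (O). Start from $(\bu^0,\bv^0)$, and stop as soon as a state passes (T1), (T2) or (T3).
\FOR{$k=0,1,2,\ldots$}
\STATE Put $\nu_k=\gamma^k$ and $h_k=(\beta\nu_k)^{\alpha/2}$.
\WHILE{$\|\br\|>h_k$}
\STATE Take the step \eqref{eq:step} at level $\nu_k$.
\ENDWHILE
\STATE Rescale to level $\nu_{k+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We write $T_k$ for the number of steps in loop $k$, and call the last state of that loop its \emph{exit}. Thus $T_0=0$. The first lemma is a form of the firm nonexpansiveness of Douglas--Rachford splitting \cite{LM,EB}.

\begin{lemma}\label{lem:identity}
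Any two states $\w,\hat\w$, of possibly different levels, satisfy
\begin{equation}\label{eq:identity}
\|\w^+-\hat\w^+\|^2=\|\w-\hat\w\|^2-\|\Delta-\hat\Delta\|^2+2(\z-\hat\z)^\top(\bt-\hat\bt).
\end{equation}
The last term is nonpositive if the levels agree. In particular, within a loop,
\begin{equation}\label{eq:monotone}
\|\Delta\|^2-\|\Delta^+\|^2=\|\partial\Delta\|^2+2\,|\partial\z^\top\partial\bt| .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:step}, $Q(\bu+\Delta)=\bv-\Delta$, and likewise for $\hat\w$. Skew-symmetry makes $\bu-\hat\bu+(\Delta-\hat\Delta)$ orthogonal to $\bv-\hat\bv-(\Delta-\hat\Delta)$. That is,
\[
(\w-\hat\w)^\top(\Delta-\hat\Delta)=(\z-\hat\z)^\top(\bt-\hat\bt)-\|\Delta-\hat\Delta\|^2,
\]
which gives \eqref{eq:identity}. At equal levels $(z_j-\hat z_j)(t_j-\hat t_j)\le0$ for each $j$. Taking consecutive states gives \eqref{eq:monotone}.
\end{proof}

\begin{lemma}\label{lem:bounded}
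Every state of Algorithm~\ref{alg}, and every optimal solution of the embedding, satisfies $\|\bu\|+\|\bv\|\le K$. After $i$ steps of any loop, $\|\Delta\|^2\le K/(i+1)$. Both claims remain true if that loop is prolonged beyond its exit.
\end{lemma}

\begin{proof}
Consider a state with $\nu\le1$ and $\|\br\|\le1$, and let $S=\e^\top(\z+\bt)$. The second identity in \eqref{eq:theta} bounds $\theta$ in terms of $S$. The second block row of $Q$ then bounds $A^\top\y$. Hence $\|\bu\|\le K_0(S+1)$ for a polynomial $K_0\ge1$. Now \eqref{eq:theta} gives
\[
S\le2N+\sqrt{N+1}+K_0(S+1)\|\br\|.
\]
So all states with $\nu\le1$ and $\|\br\|\le1/(2K_0)$ are bounded by $K$. These include the optimal solutions, the central points of level at most one, and all but the first $O(1+\log K_0)$ exits.

By \eqref{eq:identity}, a step does not increase the distance to the central point of its level. Thus a loop adds at most $K$ to $\|\w\|$, and a rescaling adds at most $\sqrt N$. Since $z_j+t_j\le|z_j-t_j|+2$, the first claim follows. Summing \eqref{eq:identity} against the central point gives $\sum\|\Delta\|^2\le K$, and \eqref{eq:monotone} yields the second claim.
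\end{proof}

\section{A Lower Bound for ABIP}\label{sec:lower}

Throughout this section $0<\alpha\le1$, so that $\sqrt{\nu_k}=O(h_k)$. We analyze the run with the termination tests switched off, and show at the end that they fail.

\subsection{The Hard Instance}

Let $L$, $n$ and $1/\eta$ be large integers, and put
\[
d=\left\lfloor\frac{n-2}{L^2+L}\right\rfloor,\qquad D=Ld,\qquad M=n-D-2,\qquad
a_j=\eta^{4+\max\{0,\,j-D+d\}}\quad(1\le j\le D).
\]
The first $D-d$ weights $a_j$ equal $\eta^4$, and the last $d$ decrease geometrically. For large $n$ we have $LD\le M\le2LD$ and $d\ge L$. The LP has objective $\bc=0$, nonnegative variables, and the two constraints
\begin{equation}\label{eq:lp}
x_0+\sum_{j=1}^Da_jx_j=0,\qquad\quad
x_p+\frac3D\sum_{j=1}^Dx_j-\frac3M\sum_{l=1}^Mx_{q,l}=1 .
\end{equation}
An optimal solution is $\x=\e_p$, $(\y,\s)=0$. For large $n$ and $\eta\le1/n$, the eigenvalues of $AA^\top$ lie in $[1,2)$ and $\|Q\|<2\sqrt n$. Hence $K=n^{O(1)}$ in this section, independently of $L$ and $\eta$.

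We call $x_1,\ldots,x_D$ the \emph{chain} and the $x_{q,l}$ the \emph{bulk}. By symmetry, the bulk variables share a value $x_q$ during the run, and their slacks share a value $s_q$. The multiplier of the first constraint will pull each chain variable down at a speed proportional to $a_j$. The second constraint transmits this motion to $\tau$, while the bulk absorbs the normalization of the embedding.

Let $\ba^\top$ and $\g^\top$ be the rows of $[A,-\bb]$, so that $g_0=0$, $g_\tau=-1$ and $\g^\top\e=0$. Write
\[
\y=(-Y,y),\qquad f=\ba^\top\z,\qquad \bar a=\ba^\top\e\in[1,2],\qquad \bar x=\frac1D\sum_{j=1}^Dx_j .
\]
The primal residual in (T1) is at least $f/\tau$, so our goal is to bound this ratio from below. The blocks of $\br$ are
\begin{equation}\label{eq:res}
r_1=\bar a\theta-f,\quad r_2=-\g^\top\z,\quad
\br_z=\bt-Y\ba+y\g-\theta\e,\quad r_\theta=\e^\top\z+\bar aY-N .
\end{equation}
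The $p$ and $\tau$ entries of $\br_z$ add up to $s_p+\kappa-2\theta$. So \eqref{eq:theta}, \eqref{eq:res} and Lemma~\ref{lem:bounded} give
\begin{equation}\label{eq:small}
|\theta|+f+s_p+\kappa+|y|+\|\bt-Y\ba\|\le K(\|\br\|+\nu).
\end{equation}
Substituting $\bu+\Delta=(\y^+,\z^+-\bt^++\bt,\theta^+)$ in $Q(\bu+\Delta)=\bv-\Delta$ gives
\begin{align}
\partial\z&=\bt^+-Y^+\ba+y^+\g-\theta^+\e=\br_z^+,\label{eq:z}\\
\partial(Y+\ba^\top\bt)&=f^+-\bar a\theta^+,\label{eq:Y}\\
(1+\|\g\|^2)\,y^+&=y-\g^\top(\z+\bt)+Y^+\ba^\top\g,\label{eq:y}\\
(N+1)\,\theta^+&=\theta+\e^\top(\z+\bt)-N.\label{eq:th}
\end{align}

Let $\w^*$ be the state of level zero with $Y=1$, $y=\theta=0$, $\bt=\ba$, $x_q=(N-\bar a)/(M+3)\in[1,2]$, $x_p=3x_q$, and all other entries of $\z$ equal to zero. Its residual vanishes. With $\psi=f+s_p+s_q$, identity \eqref{eq:identity} gives
\begin{equation}\label{eq:fejer}
\|\w^+-\w^*\|^2\le\|\w-\w^*\|^2-2\psi+2N\nu .
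\end{equation}

\subsection{Estimates for the Inner Loops}

We first show that on this instance the residual decays like $1/i$. This limits the time during which the barrier can act at any one level.

\begin{lemma}\label{lem:rate}
We have $T_k\le K/h_k$. After $i$ steps of loop $k$, where $1\le i\le T_k$, we have $\|\br\|\le K/i$.
\end{lemma}

\begin{proof}
Prolong the loop indefinitely, and put $\nu=\nu_k$ and $\rho_k=h_k/(1+\|Q\|)$. Consider $\ell$ consecutive steps from a state with $\|\Delta\|\le\rho$, where $\rho\ge\rho_k$. Then $\sqrt\nu\le K\rho$. By \eqref{eq:monotone} and \eqref{eq:small}, the quantities $\|\br\|,|\theta|,|y|,f$ are at most $K\rho$ throughout.

Skew-symmetry gives $\|\Delta\|^2=\Delta^\top\br^+-\Delta^\top\partial\br$. From \eqref{eq:res} and $\br_z^+=\partial\z$ we obtain
\begin{align*}
\Delta^\top\br^+={}&\partial\z^\top\bt^+-\partial\z^\top\partial\bt+(f+f^+)\,\partial Y-\partial(fY)\\
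&+r_2^+\partial y+r_\theta^+\partial\theta-y^+\partial r_2-\theta^+\partial r_\theta .
\end{align*}
Here $\partial\z^\top\bt^+=\nu\sum_j(1-z_j/z_j^+)\le\nu\,\partial\sum_j\log z_j$, and $\|\partial\br\|\le K\|\partial\Delta\|$. The $p$ and $q$ entries of $\br_z$ are $s_p+y-\theta$ and $s_q-3y/M-\theta$. Solving for $y$ and $\theta$ shows that $|\partial y|+|\partial\theta|=O(\|\partial\br\|+\psi+\psi^+)$. Therefore
\[
\|\Delta\|^2\le\partial\Big(\nu\sum_j\log z_j-fY\Big)+|\partial\z^\top\partial\bt|+K\rho\,\big(\|\partial\Delta\|+\psi+\psi^+\big).
\]

Sum this over the $\ell$ steps. Since $\nu/K\le z_j\le K$, the first term telescopes to at most $K\sqrt\nu+K\rho\le K\rho$. By \eqref{eq:monotone}, $\sum|\partial\z^\top\partial\bt|\le\rho^2$ and $\sum\|\partial\Delta\|\le\rho\sqrt\ell$. By \eqref{eq:fejer}, $\sum(\psi+\psi^+)\le K(1+\ell\nu)$. As $\|\Delta\|$ is nonincreasing, its final value satisfies
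\[
\|\Delta\|^2\le K\big(\rho/\ell+\rho^2/\sqrt\ell+\rho^3\big).
\]

So there is a polynomial $K_1$ such that, whenever $\rho_k\le\rho\le1/K_1$, the bound $\rho$ is halved in $\lceil K_1/\rho\rceil$ steps. Lemma~\ref{lem:bounded} handles the range $\rho\ge1/K_1$. Summing a geometric series, we find that for every $\rho\ge\rho_k$ we have $\|\Delta\|\le\rho$ once $K/\rho$ steps have been taken. The choice $\rho=\rho_k$ bounds $T_k$. For $i\le T_k$ we may then take $\rho=K/i$ with $K$ large enough.
\end{proof}

We now fix the order of the parameters. First, $L$ is large in terms of $\alpha,\beta,\gamma$, and we put $\chi=L^{-1/2}$. Errors $O(\chi)$ are thus as small as we like compared with $\delta$. Next, $n$ is large in terms of $L$. Let $k_0\ge1$ be the first index with $h_{k_0}\le n^{-C_0}$, where $C_0$ is a large constant. Finally, $\eta\le n^{-C_1}$, where $C_1$ is large in terms of $C_0$.

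No $K$ or $O(\cdot)$ below depends on $L$, $C_0$ or $C_1$. A quantity is \emph{negligible} if its magnitude is at most $Kn^{-C_0}$. Only finitely many such estimates occur, and we choose $C_0$ so that all of them are below $1/n$. By Lemma~\ref{lem:rate},
\begin{equation}\label{eq:sums}
\sum_{k\le k_0}T_k\le Kn^{C_0},\qquad
\sum_{k>k_0}T_k\nu_k\ \text{ is negligible},\qquad
\sum_{k>k_0}\sqrt{2NT_k\nu_k}\le1 .
\end{equation}

\begin{lemma}\label{lem:ball}
Every state of the run has $\|\w\|=O(\sqrt n)$. Every exit has $x_q=1+O(\chi)$, and every step satisfies $x_q^+-s_q^+=1-s_q+O(\chi)$.
\end{lemma}

\begin{proof}
For $k\le k_0$, let $\bar\w_k$ be the state of level $\nu_k$ with $Y=1-\nu_k$, $y=0$, $\theta=\nu_k$, $(x_0,s_0)=(\nu_k,1)$, and $(z_j,t_j)=(1,\nu_k)$ for $j\ne0$. By \eqref{eq:res}, its residual is at most $K\eta^4$. So a step of loop $k$ increases $\|\w-\bar\w_k\|$ by at most $K\eta^4$. For $k>k_0$, let $\bar\w_k=\w^*$. By \eqref{eq:fejer} and \eqref{eq:sums}, the increases of $\|\w-\bar\w_k\|$ inside all the loops total at most $2$.

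Moreover, $\|\bar\w_k\|=O(\sqrt n)$ and $\sum_k\|\bar\w_{k+1}-\bar\w_k\|=O(\sqrt n)$. Under (O), the rescalings move $\w$ by $O(\sqrt n)$ in total. Under (U), passing to the next loop multiplies the distance by $\sigma$ and adds at most $O(\sqrt n)$. In both cases $\|\w\|=O(\sqrt n)$.

It follows that $x_q+s_q=O(1)$. By Cauchy--Schwarz, the $D+3$ pairs outside the bulk contribute $O(\sqrt{Dn})=O(\chi n)$ to $\e^\top(\z+\bt)$. Also $M/N=1-O(\chi)$. At an exit $r_\theta=O(1)$, so \eqref{eq:res} gives $x_q=1+O(\chi)$. For any step, \eqref{eq:th} gives $\theta^+=x_q+s_q-1+O(\chi)$. Substituting this in the $q$ entry of \eqref{eq:z} proves the last claim.
\end{proof}

A uniform rescaling creates a large residual. The next lemma shows that it barely disturbs the second constraint.

\begin{lemma}\label{lem:balance}
At the exit of loop $k_0$, the difference $z_j-x_q$ is negligible for every $j\ne0$. All later states have $|\g^\top\z|\le1/n$. They also have $x_q=1+O(\chi)$, except that $x_q=\sigma+O(\chi)$ immediately after a uniform rescaling.
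\end{lemma}

\begin{proof}
Let a prime delete the coordinate $0$, and put $\w'=(y,\z'-\bt')$. At the current level, define
\[
\Phi(\w')=(\hat y,\ \z'+\hat y\,\g'),\qquad \hat y=\frac{y-\g^\top(\z+\bt)}{1+\|\g\|^2}.
\]
This is the step \eqref{eq:step} for the skew-symmetric matrix $\left[\begin{smallmatrix}0&(\g')^\top\\-\g'&0\end{smallmatrix}\right]$. The proof of Lemma~\ref{lem:identity} shows that it is nonexpansive. By \eqref{eq:z} and \eqref{eq:y},
\begin{equation}\label{eq:Phi}
\big\|(\w')^+-\Phi(\w')+\theta^+(0,\e)\big\|\le K\eta^4 .
\end{equation}

\textbf{Step 1: loops $k\le k_0$.} Since $\g^\top\e=0$, the line $\{(0,\omega\e):\omega\in\mathbb R\}$ is invariant under $\Phi$. The vector $\w'$ lies on this line after the first rescaling, and each step increases its distance from the line by at most $K\eta^4$. Rule (U) does not increase that distance.

Neither does (O), as long as the distance is negligible. Indeed, at an exit with $k\ge1$, Lemma~\ref{lem:ball} gives $x_q-s_q\ge1-\gamma-O(\chi)$, so all entries of $\z'-\bt'$ are positive. On positive entries, (O) acts by the common map $z-t\mapsto z-\gamma t$, whose derivative is $(z+\gamma t)/(z+t)\in(0,1]$. By induction and \eqref{eq:sums}, the distance stays below $Kn^{C_0}\eta^4$, which is negligible. The first claim follows, because $z_j$ is a $1$-Lipschitz function of $z_j-t_j$.

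\textbf{Step 2: loops $k>k_0$.} By Lemma~\ref{lem:ball} and induction, $x_q>s_q$ persists. Hence $s_q\le\sqrt\nu$, and the claims about $x_q$ follow. Under (O), loop $k$ starts with residual at most $h_{k-1}+K\sqrt{\nu_{k-1}}$. So \eqref{eq:monotone} gives
\begin{equation}\label{eq:oneside}
\|\br\|\le Kh_k\quad\text{throughout loop $k$},
\end{equation}
and $\g^\top\z=-r_2$ is negligible.

Under (U), Lemma~\ref{lem:rate} gives $|\g^\top\z|\le1/n$ after the first $i_*\le K$ steps of the loop. It remains to treat those steps. Let $\hat\z$ be the value of $\z'$ at the start of the loop. By \eqref{eq:res} and \eqref{eq:small} at the preceding exit, $y$, $\bt'$ and $\g^\top\z$ are negligible at the start. For $\omega\ge0$, the point $(0,\hat\z+\omega\e)$ represents pairs with $t_j\le\sqrt\nu$, so $\Phi$ moves it by a negligible amount.

Let $\omega_i$ be the sum of $-\theta^+$ over the first $i$ steps, with $\omega_0=0$. As long as $\omega_0,\ldots,\omega_{i-1}\ge0$, nonexpansiveness and \eqref{eq:Phi} show that after $i$ steps
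\[
\|\w'-(0,\hat\z+\omega_i\e)\|\le(i+1)Kn^{-C_0}.
\]
For $1\le i\le i_*$ this is negligible, and its bulk entry gives $\omega_i=\delta+O(\chi)>0$. So the induction continues up to $i_*$. Since $\g^\top\e=0$, the value of $\g^\top\z$ remains negligible during these steps.
\end{proof}

\subsection{Iteration Complexity Analysis}

From now on we consider only the part of the run with at most $\eta^{-d}$ ADMM steps in total. We divide the run after loop $k_0$ into \emph{epochs}. Under (U), each loop $k>k_0$ is an epoch, starting at its rescaled initial state. It contains at least one step, by Lemmas~\ref{lem:ball} and~\ref{lem:balance}. Under (O), there is a single epoch, starting at the exit of loop $k_0$.

\emph{Time} $i$ refers to the state just after the $i$-th step of the current epoch. By Lemma~\ref{lem:rate} and \eqref{eq:oneside}, both rules satisfy
\begin{equation}\label{eq:clock}
\|\br(i)\|+\sqrt{\nu(i)}\le K/i\qquad(i\ge1).
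\end{equation}
For (O) this uses $i\le\sum_{l\le k}T_l\le K/h_k$, where $k$ is the current loop. The rescalings inside an epoch after time $i$ move $(\z,\bt)$ by at most $K\sqrt{\nu(i)}$ in total. This is negligible, and at most $K/i$.

We next remove $\theta$ and $y$ from the dynamics. Define $\Theta$ and $\Upsilon$ by $x_p=\Theta+\Upsilon$ and $x_q=\Theta-3\Upsilon/M$, and put
\[
W_j=z_j-\Theta-g_j\Upsilon\quad(j=1,\ldots,D,\tau),\qquad V=Y+\ba^\top\bt-\bar a\Theta .
\]
Equations \eqref{eq:z} and \eqref{eq:Y} give
\begin{equation}\label{eq:slow}
\partial W_j=t_j^+-a_jY^+-\frac{3+Mg_j}{M+3}\,s_p^++O(s_q^+),\qquad
\partial V=f^++O(s_p^++s_q^+),
\end{equation}
where $a_\tau=0$. The coefficient of $s_p^+$ is negative for the chain and positive for $j=\tau$.

Lemma~\ref{lem:ball} gives $\Upsilon/D=O(\sqrt n/D)=O(\chi)$. Hence, by Lemma~\ref{lem:balance}, at all times $i\ge1$ we have $\Theta=1+O(\chi)$ and
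\begin{equation}\label{eq:macro}
x_j=1+W_j+O(\chi),\qquad
W_\tau=\tau+x_p-2+O(\chi)=2\tau+1-3\bar x+O(\chi).
\end{equation}
All the $W_j$ are negligible at the exit of loop $k_0$, and (U) multiplies them by $\sigma$. Finally, put
\[
m_j=\lfloor n^{-3/4}/a_j\rfloor,\qquad m'=m_{D-d+1}=\lfloor n^{-3/4}\eta^{-5}\rfloor .
\]

\begin{lemma}\label{lem:macro}
The following hold in every epoch, for $1\le j\le D$.
\begin{enumerate}
\item[(i)] $x_j(i)\le2$ and $x_p(i)\ge1/2$ for $i\ge1$.
\item[(ii)] $x_j(i)\ge\delta/2$ for $1\le i\le m_j$.
\item[(iii)] $Y(i)\ge2$ and $s_0(i)\ge1$ for $i\ge m_1$.
\item[(iv)] If the epoch reaches time $m'$, then $\tau(i)\le1/(\eta i)$ for some $i\in(m_1,m']$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:sums}, the sum of $t_j^+$ over the steps that end with $z_j^+\ge\chi$ is negligible, for any coordinate. In particular, the sum of $s_q^+$ is negligible.

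\textbf{Proof of (i).} By \eqref{eq:small} and \eqref{eq:clock}, $Y(i)\ge s_0(i)-K/i\ge-K/i$. So the positive parts of $-a_jY$ sum to at most $K\eta^4\log(1/\eta)$ over an epoch, which is negligible. If $x_j<\chi$, then $W_j<0$ by \eqref{eq:macro}. Sum \eqref{eq:slow} from the last such time, or from time zero if there is none. This gives
\[
W_j(i)\le\max\{W_j(0),0\}+1/n .
\]
Also $W_\tau(i)\ge W_\tau(0)-1/n$, directly from \eqref{eq:slow}. Because of the factor $\sigma$ between epochs, these errors accumulate to $O(1/n)$ only. Now \eqref{eq:macro} gives $x_j\le1+O(\chi)$ and $x_p+\tau\ge2-O(\chi)$. Moreover,
\[
x_p-\tau=3x_q-3\bar x+\g^\top\z\ge-O(\chi).
\]
Hence $x_p\ge1-O(\chi)$. This proves (i), and shows that the sum of $s_p^+$ is negligible too.

\textbf{Proof of (ii).} Summing \eqref{eq:slow} from the last time with $\tau<\chi$ gives
\begin{equation}\label{eq:Wtau}
W_\tau(i)\le\max\Big\{W_\tau(0),\ 1-3\min_{1\le l\le i}\bar x(l)+O(\chi)\Big\}+1/n .
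\end{equation}
By induction over the epochs, $W_\tau\le1+O(\chi)$ always. Also $W_j\ge-1-O(\chi)$, by \eqref{eq:macro}. Therefore every epoch starts with
\begin{equation}\label{eq:start}
W_\tau(0)\le\sigma+O(\chi),\qquad W_j(0)\ge-\sigma-O(\chi).
\end{equation}
Up to time $m_j$, the terms $a_j|Y|$ sum to $O(a_jm_j\sqrt n)=O(n^{-1/4})=O(\chi)$. So \eqref{eq:slow} and \eqref{eq:macro} give $x_j\ge\delta-O(\chi)\ge\delta/2$.

\textbf{Proof of (iii).} By \eqref{eq:small} at the preceding exit, $Y(0)\ge-1$, and so $V(0)\ge-O(1)$. For $i\ge m_1$, part (ii) and \eqref{eq:slow} give
\[
V(i)\ge(D-d)\,\eta^4m_1\,\delta/2-O(1).
\]
The right side is $\Omega(n^{1/4}/L)$, which is large for large $n$. By \eqref{eq:small} and \eqref{eq:clock}, $\|\bt-Y\ba\|\le K/m_1\le1$. Thus $V=(1+\|\ba\|^2)Y+O(1)$ and $s_0\ge Y-1$, and (iii) follows.

\textbf{Proof of (iv).} By (ii), \eqref{eq:Wtau} and \eqref{eq:start}, we have $W_\tau(m_1)\le1-\delta+O(\chi)$. At time $m'$, \eqref{eq:small} and \eqref{eq:clock} give $f\le K\eta^5$, so $\sum_{j=1}^{D-d}x_j\le K\eta\le1$. Then $\bar x\le(1+2d)/D=O(\chi)$, and \eqref{eq:macro} gives $W_\tau(m')\ge1-O(\chi)$. By \eqref{eq:slow},
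\[
\sum_{m_1<i\le m'}\kappa(i)\ge\delta/2 .
\]
If (iv) failed, \eqref{eq:clock} would give $\kappa(i)=\nu(i)/\tau(i)\le K\eta/i$ on this range. The sum would then be at most $K\eta\log(1/\eta)<\delta/2$.
\end{proof}

For $m_1\le i\le\eta^{-d}$, let $j$ be the least index with $m_j\ge i$. It exists because $m_D\ge\eta^{-d}$. Consecutive weights differ by a factor of at most $1/\eta$, so Lemma~\ref{lem:macro}(ii) gives
\begin{equation}\label{eq:alive}
x_j(i)\ge\delta/2\qquad\text{and}\qquad a_j\ge\frac{\eta}{ni}.
\end{equation}
This variable keeps $f$ from being small. The next lemma shows that it also pushes $\tau$ down.

\begin{lemma}\label{lem:drift}
Let $\ell=\eta^{-3}$, $i_0\ge m_1$ and $\rho=\sqrt\ell/i_0$. Suppose that the epoch reaches time $i_0+\ell$, and that $\tau(i)\ge\rho$ for $i_0<i\le i_0+\ell$. Then $\tau(i_0+\ell)<\tau(i_0)-2\rho$.
\end{lemma}

\begin{proof}
Write $\approx$ for equality up to $K\rho$, and $[\,\cdot\,]$ for the change from time $i_0$ to a time $i\le i_0+\ell$. By \eqref{eq:small} and \eqref{eq:clock}, the vectors $\br$ and $\bt-Y\ba$ are $\approx0$ in this window, and so is the total effect of rescalings. Moreover, $\ell\nu/\rho\le K\rho$. So for any coordinate, the sum of $t_j^+$ over the steps that end with $z_j^+\ge\rho$ is $\approx0$. Since $\rho\le1/2$, this covers the full sums of $s_p$, $s_q$ and $\kappa$. The sum of $x_0$ is $\approx0$ as well, since $s_0\ge1$.

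\textbf{Step 1: the response of $\tau$ to the chain.} Put $X=\sum_{j=1}^Dx_j$. From $[W_\tau]\approx0$, $[r_2]\approx0$, $[r_\theta]\approx0$ and the equation for $V$ in \eqref{eq:slow}, we obtain in turn
\begin{align}
[\tau]&\approx[\Theta]-[\Upsilon],&
(2+9/M)[\Upsilon]&\approx3[\Theta]-3[X]/D,\label{eq:lin1}\\
(M+2)[\Theta]&\approx3[\Upsilon]-[X]-\bar a[Y],&
(1+\|\ba\|^2)[Y]&\approx\bar a[\Theta]+\textstyle\sum_{i_0<l\le i}f(l).\label{eq:lin2}
\end{align}
Let $\Xi=\Theta+3\Upsilon/D$, so that $x_j=W_j+\Xi$ along the chain. Taking maxima over the window, put
\[
H=\max|[X]|+\sum_{i_0<l\le i_0+\ell}f(l),\qquad P=\max|[\Xi]| .
\]
Eliminate $[\Upsilon]$ and $[Y]$ from \eqref{eq:lin1}--\eqref{eq:lin2}. Since $M\le2D^2$, this gives
\begin{equation}\label{eq:noise}
\max|[\Theta]|+P\le O(H/M)+K\rho .
\end{equation}

\textbf{Step 2: the motion of the chain.} Define the nonincreasing sequences
\[
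\hat x_j(i)=\max\Big\{x_j(i_0)-a_j\sum_{i_0<l\le i}Y(l),\ 0\Big\}.
\]
We claim that
\begin{equation}\label{eq:track}
|x_j(i)-\hat x_j(i)|\le2P+K\rho .
\end{equation}
By \eqref{eq:slow}, for $i_0\le i'\le i$,
\[
x_j(i)-x_j(i')\approx\sum_{i'<l\le i}\big(s_j(l)-a_jY(l)\big)+\Xi(i)-\Xi(i').
\]
The lower bound on $x_j(i)$ follows from $i'=i_0$ and $x_j,s_j\ge0$. For the upper bound, take $i'$ to be the last time in $(i_0,i]$ with $x_j<\rho$, or $i'=i_0$ if there is none. In either case the sum of $s_j$ is $\approx0$. This proves \eqref{eq:track}.

Let $G=\sum_j\big(x_j(i_0)-\hat x_j(i_0+\ell)\big)$. By Lemma~\ref{lem:macro}, $\hat x_j\le2$, and $\hat x_j$ drops by at least $2a_j$ in each step that leaves it positive. Hence $\sum_{l>i_0}\sum_ja_j\hat x_j(l)\le G$. Since $\ell a_j\le1$, inequality \eqref{eq:track} gives
\[
H\le2G+4DP+K\rho .
\]

\textbf{Step 3: closing the estimates.} The ratio $D/M\le\chi^2$ is small. So the last inequality and \eqref{eq:noise} give
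\[
\max|[\Theta]|+P\le O(\chi^2G/D)+K\rho .
\]
At the end of the window, \eqref{eq:track} now yields $[X]\le-(1-O(\chi^2))G+K\rho$. Then \eqref{eq:lin1} gives
\[
[\tau]\le\frac{3}{2+9/M}\cdot\frac{[X]}D+O(\chi^2G/D)+K\rho\le-\frac GD+K\rho .
\]
Finally, the index $j$ in \eqref{eq:alive} at time $i_0$ shows that
\[
G\ge\min\{\delta/2,\ 2\ell a_j\}=2\ell a_j\ge\frac{\ell\eta}{ni_0}=\frac{\eta^{-1/2}\rho}{n}.
\]
Thus $[\tau]\le-(\eta^{-1/2}n^{-2}-K)\rho<-2\rho$, by the choice of $C_1$.
\end{proof}

We can now prove the lower bound.

\begin{theorem}\label{thm:main}
Fix $\alpha\in(0,1]$, $\beta>0$ and $\gamma\in(0,1)$. There are positive constants $c_*,C_*,n_*$, depending only on these parameters, with the following property. For every $n\ge n_*$ and $0<\varepsilon\le n^{-C_*}$, there is an LP of the form \eqref{eq:lp} on which Algorithm~\ref{alg}, with either rescaling rule, does not terminate within
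\[
\varepsilon^{-c_*n}
\]
ADMM steps. The LP has two constraints, $n$ variables, and rational data of bit length $O(n^2\log(1/\varepsilon))$. The eigenvalues of $AA^\top$ lie in $[1,2]$, we have $\|Q\|\le2\sqrt n$, and there is a primal-dual optimal solution of norm one.
\end{theorem}

\begin{proof}
Take $1/\eta=\lfloor\varepsilon^{-1/6}\rfloor$ and $C_*=7C_1$. Then $\varepsilon\le\eta^6$ and $\eta\le\varepsilon^{1/7}\le n^{-C_1}$. Also $\eta^{-d}\ge\varepsilon^{-c_*n}$ for a suitable $c_*>0$. We claim that every state reached within $\eta^{-d}$ steps satisfies
\begin{equation}\label{eq:ratio}
f/\tau\ge\eta^5/K .
\end{equation}

In loops $k\le k_0$, we have $\tau\le K$ and $f\ge x_0\ge\nu_{k_0}/K\ge\eta$, by the choice of $C_1$. At times $1\le i\le m'$ of an epoch, we have $\tau\le K$, and Lemma~\ref{lem:macro}(ii) with $j=D-d+1$ gives $f\ge\eta^5\delta/2$.

For later times, let $\ell=\eta^{-3}\le m_1$. Call a time $i\ge m_1$ \emph{low} if $\tau(i)\le2\sqrt\ell/i$. By Lemma~\ref{lem:macro}(iv), there is a low time no later than $m'$. Suppose that $i_0$ is low and the next $\ell$ times are not. Those times are at most $2i_0$, so $\tau\ge\sqrt\ell/i_0$ at each of them. Lemma~\ref{lem:drift} then gives $\tau(i_0+\ell)<0$, which is impossible.

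Hence every time $i\ge m'$ has a low time $i_0\in(i-\ell,i]$. By \eqref{eq:z} and \eqref{eq:clock}, each step after $i_0$ changes $\tau$ by at most $K/i_0$, and rescalings do not increase it. Together with \eqref{eq:alive}, this gives
\begin{equation}\label{eq:pinned}
\tau(i)\le\frac{K}{\eta^3i},\qquad f(i)\ge\frac{\delta\eta}{2ni}\qquad(i\ge m'),
\end{equation}
and \eqref{eq:ratio} follows at these times.

It remains to consider the states produced by rescalings after loop $k_0$. Rule (U) preserves $f/\tau$. At positive times of an epoch, our lower bounds on $f$ came from a single chain variable with $x_j\ge\delta/2$. At the exit of loop $k_0$, the variable $x_1\ge1/2$ serves the same purpose. Rule (O) leaves such a variable unchanged and does not increase $\tau$. This proves \eqref{eq:ratio}.

Since $\|\bb\|=1$ and $\eta^5/K>2\eta^6\ge2\varepsilon$, test (T1) fails. The $p$ entry of $A^\top\y+\s$ is $y+s_p$, whereas $\bb^\top\y=y$. Thus $\|A^\top\y+\s\|>\varepsilon\,\bb^\top\y$, and (T2) fails. Test (T3) fails because $\bc=0$.
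\end{proof}

\begin{remark}
Theorem~\ref{thm:main} is consistent with \eqref{eq:known}: the barrier parameter does fall below $\varepsilon$ in polynomially many steps. However, by Lemma~\ref{lem:rate}, termination requires $\Omega(n\log(1/\varepsilon))$ outer iterations. The iterates also lie far from the central path. The embedding of \eqref{eq:lp} has an optimal solution with $x_p=\tau=N/2$, so \eqref{eq:cross} below gives $\tau\ge1/2$ at every central point, in contrast to \eqref{eq:pinned}.
\end{remark}

The LP \eqref{eq:lp} has a zero objective and no strictly feasible point. Neither feature is essential.

\begin{corollary}\label{cor:open}
Every neighborhood of the data in Theorem~\ref{thm:main} contains a nonempty open set of data $(A,\bb,\bc)$ on which the same lower bound holds. On this set, $(P)$ and $(D)$ are strictly feasible and all optimal solutions satisfy $\|\x^*\|_1+\|\s^*\|_1\le2$.
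\end{corollary}

\begin{proof}
Allow a loop either to exit or to continue when $\|\br\|=h_k$, and allow ties in (O) to be broken arbitrarily after the first rescaling. Call the resulting runs on \eqref{eq:lp} \emph{admissible}. The proof above applies to all of them. In particular, the bulk remains symmetric, since $x_q>s_q$ at every exit with $k\ge1$.

Within $\eta^{-d}$ steps, every exit after loop $k_0$ has $\delta a_D/2\le f\le Kh_k$. This bounds $k$. So there are finitely many admissible runs up to this horizon, each with finitely many states. For a fixed sequence of decisions the states depend continuously on the data, and every inadmissible decision is excluded by a strict inequality. Hence the run on sufficiently close data makes the decisions of an admissible run and stays close to it. The inequalities that excluded (T1) and (T2) were strict, so they persist. If $\bc>0$, then (T3) never holds.

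Now let $\hat\x=\e_p+\omega\e$ with $\omega>0$ small, and take a small neighborhood of $(A,A\hat\x,\omega^2\e)$. There $\bc>0$, so $\y=0$ is strictly dual feasible. By full row rank, $\hat\x$ extends continuously to a strictly feasible primal point. Optimal solutions satisfy $0\le\bc^\top\x^*\le\bc^\top\hat\x$ and $\hat\x^\top\s^*\le\bc^\top\hat\x$. At the center of the neighborhood these give $\|\x^*\|_1+\|\s^*\|_1\le(1+\omega)(1+n\omega)<2$, and this bound varies continuously.
\end{proof}

\section{Tighter Inner Tolerances}\label{sec:upper}

We return to a general LP with $A$ of full row rank. Let $\zeta$ be the largest value of $\tau^*+\kappa^*$ over the optimal solutions of the embedding. By Theorem~\ref{thm:ytm} and \eqref{eq:theta}, $0<\zeta\le N$. The number $1/\zeta$ measures the size of a solution or of a normalized infeasibility certificate. For example, an optimal pair of $(P)$ and $(D)$ gives $\zeta\ge N/(1+\|\x^*\|_1+\|\s^*\|_1)$. All the LPs in Theorem~\ref{thm:main} and Corollary~\ref{cor:open} therefore have $\zeta\ge N/3$.

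\begin{theorem}\label{thm:upper}
Fix $\alpha>1$, $\beta>0$ and $\gamma\in(0,1)$. With either rescaling rule, Algorithm~\ref{alg} terminates within
\[
\left(\frac{K}{\zeta^2\varepsilon}\right)^{\max\{\alpha,\ \alpha/(\alpha-1)\}}
\]
ADMM steps, where $K$ is polynomial in $n$, $\|Q\|$ and $1/\lambda_{\min}(AA^\top)$.
\end{theorem}

\begin{proof}
For any state and any optimal solution $(\bu^*,\bv^*)$ of the embedding, skew-symmetry gives
\begin{equation}\label{eq:cross}
\tau^*\kappa+\kappa^*\tau\le(\z^*)^\top\bt+(\bt^*)^\top\z=N\theta+(\bu^*)^\top\br .
\end{equation}
Consider the exit of loop $k$. By \eqref{eq:theta} and Lemma~\ref{lem:bounded}, $|\theta|\le\nu_k+Kh_k$. Thus some $E=K(h_k+\nu_k)$ bounds the right side of \eqref{eq:cross}, as well as
\[
\|A\x-\bb\tau\|,\qquad\|A^\top\y+\s-\bc\tau\|,\qquad|\bb^\top\y-\bc^\top\x-\kappa| .
\]
It follows that $\min\{\tau,\kappa\}\le E/\zeta$, and hence $\max\{\tau,\kappa\}\ge\nu_k\zeta/E$. Therefore
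\[
\frac{\min\{\tau,\kappa\}+E}{\max\{\tau,\kappa\}}\le\frac{(N+1)E^2}{\zeta^2\nu_k}\le\frac{K}{\zeta^2}\,\nu_k^{\min\{\alpha-1,\,1\}} .
\]
Take the first $k$ for which the right side is at most $\varepsilon/(4(1+\|Q\|)^2)$.

If $\tau\ge\kappa$, then $\kappa+E\le\varepsilon\tau$, and (T1) holds. Otherwise $\bb^\top\y-\bc^\top\x\ge\kappa/2$, so one of $\bb^\top\y$ and $-\bc^\top\x$ is at least $\kappa/4$. Both $\|\bb\|\,\|A^\top\y+\s\|$ and $\|\bc\|\,\|A\x\|$ are at most $\|Q\|(\|Q\|\tau+E)\le\varepsilon\kappa/4$. So (T2) or (T3) holds.

By Lemma~\ref{lem:bounded}, the number of steps up to this exit is at most $\sum_{l\le k}K/h_l^2\le K\nu_k^{-\alpha}$. The choice of $k$ gives the stated bound.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

With its published inner stopping rule and fixed parameters, \ABIP\ can need $\varepsilon^{-\Omega(n)}$ steps to solve a two-constraint LP to an inverse-polynomial accuracy $\varepsilon$, although the constraint matrix is well conditioned and a small solution exists. The exponent $\alpha=1$ is the exact threshold for this behavior. Any larger exponent gives a bound that is polynomial in the same quantities, and $\alpha=2$ gives one that is quadratic in $1/\varepsilon$.

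Our constants are not optimized. We have not shown that the lower bound holds for a tolerance independent of $n$, and we have not proved a matching upper bound for $\alpha\le1$. It would also be interesting to know whether the same construction defeats over-relaxation, adaptive penalty parameters, or the restarts of \cite{Deng}.

\end{document}
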